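\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\renewcommand\P{\mathbb P}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\cB{\mathcal B}
\newcommand\cE{\mathcal E}
\newcommand\KL{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand\ms{\mu_{\mathrm{same}}}
\newcommand\md{\mu_{\mathrm{diff}}}

\title{Optimal Diversity Audits using Arbitrary Similarity Metrics}
\author{Claude}
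\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diversity audit estimates the group composition of an unlabeled collection.
Keswani and Celis proposed to do this with a labeled control set and a similarity metric whose average within groups exceeds its average across groups by $\gamma$.
When both averages are of constant order, their guarantee asks for about $\log N/(\gamma^3\eps^2)$ labels to audit $N$ elements to accuracy $\eps$.
Standard moment estimators need $1/(\gamma^2\eps^2)$ labels, which drops to $1/(\gamma\eps^2)$ if the metric is a positive semidefinite kernel.

We show that $O(1/(\gamma\eps^2))$ labels suffice for \emph{every} bounded similarity metric.
Our algorithm adds to the direct similarity of two elements their similarity through a third.
For two groups, we determine the sample complexity up to absolute constants, jointly in the gap, the average similarity, the accuracy and the confidence.
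We also show that $\Theta(1/(\gamma^2\eps^2))$ evaluations of the metric are necessary and sufficient.
For $k$ groups and $\ell_1$ error, the optimal number of labels per group is $\Theta(k^{3/2}/(\gamma\eps^2))$, whereas a nearly linear dependence on $k$ suffices for kernels.
\end{abstract}

\section{Introduction}

Collections of images and text gathered from the web seldom record which social groups they represent, and annotating each new collection is expensive.
Keswani and Celis \cite{KC} suggested labeling one small \emph{control set} per domain and comparing every collection to it through a pairwise similarity metric.
Their model asks little of the metric.
Its mean $\ms$ on pairs from the same group only has to exceed its mean $\md$ on pairs from different groups.
This admits thresholded scores, learned pairwise comparators and human judgments, none of which need be a positive semidefinite (PSD) kernel.

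Write $\gamma=\ms-\md$.
Their main theorem \cite[Theorem 3.3]{KC} gives error $\eps$ on a collection of size $N$, with probability about $0.9$, when the size of the control set is at least
\begin{equation}\label{eq:KC}
\frac{6(\ms+\md)^2\log(20N)}{\gamma^2\min(\md,\gamma)\,\eps^2}.
\end{equation}
The power of $\gamma$ matters because the gap can be small: they measure $\gamma=0.08$ for skin tone.
They leave sharper bounds to future work.

We ask how many labels, unlabeled elements and comparisons an audit requires when an average gap is all that the metric is known to provide.

\subsection{Our contributions}

We give an algorithm, \textit{TwoStepScore}, for arbitrary bounded metrics (Section~\ref{sec:model}).
For two groups and $\ms\le\mu$, it has error at most $\eps$ with probability $1-\beta$ once the collection and each half of the control set have size
\begin{equation}\label{eq:ours}
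O\left(\Big(\frac{\sqrt\mu}{\eps^2}+1\Big)\frac{\log(2/\beta)}{\gamma}\right)
\end{equation}
(Theorem~\ref{thm:main}).
At constant confidence, this is smaller than \eqref{eq:KC} by a factor $\Omega(\log N)$ for all parameter values, and by $\Omega(\gamma^{-2}\log N)$ when $\md$ is a constant.
With $\mu=1$, which is always a valid choice, the algorithm can be run with $O(\log(2/\beta)/(\gamma\eps)^2)$ evaluations of the metric, however large the collection is (Corollary~\ref{cor:cost}).

Section~\ref{sec:lower} shows that both bounds are optimal when $\gamma/\mu$, $\eps$ and $\beta$ are below absolute constants.
It also shows that a new algorithm is needed.
The error of the \textit{DivScore} algorithm of \cite{KC} can be of order $1/(\gamma\sqrt n)$ with $n$ labels per group, while ours is $O(1/\sqrt{\gamma n})$.

For $k$ groups, the minimax expected $\ell_1$ error over all bounded metrics with a small gap $\gamma$ is
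\[
\Theta\Big(\min\big\{1,\sqrt{k^{3/2}/(\gamma n)}\big\}\Big),
\]
where $n$ is the smallest sample size (Theorems~\ref{thm:k} and~\ref{thm:klower}).
Compared with the known bounds for kernels, giving up positive semidefiniteness therefore costs nothing in $\gamma$ or $\eps$, but it does cost a power of $k$.

\subsection{Related work}

Estimating class proportions from labeled examples is known as quantification, or label shift estimation.
Vaz, Izbicki and Stern \cite{VIS} analyze the ratio estimator, which matches the means of a given score function.
They prove that its dependence on the sample sizes is optimal when the separation between classes is held fixed.
With average similarity as the score, this approach has error of order $1/(\gamma\sqrt n)$.
Our estimator is a ratio estimator with a different score.

The strongest earlier results that we know of concern PSD kernels.
Improving on Iyer, Nath and Sarawagi \cite{INS}, Dussap, Blanchard and Ch\'erief-Abdellatif \cite[Theorem 1]{DBC} bound the $\ell_2$ error of kernel mean matching by $O(\sqrt{\log(k/\beta)/(\hat\gamma n)})$, where $\hat\gamma$ is the empirical gap.
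In $\ell_1$, this corresponds to $\tilde O(k/(\gamma\eps^2))$ samples per group.
Gerber, Jiang, Polyanskiy and Sun \cite{GJPS} test whether a mixture weight is zero or at least $\eps$.
They give upper and lower bounds in terms of the spectrum of a PSD kernel, and for such kernels their results already show the form of the leading term in \eqref{eq:ours}.
These upper bounds rely on the Hilbert space associated with the kernel.
Proposition~\ref{prop:div} shows that mean matching loses the rate without it.

Representing an element by its similarities to random landmarks comes from Balcan, Blum and Srebro \cite{BBS}.
The resulting kernel is a form of the spectrum squaring discussed by Chen et al.\ \cite{CGGRC}.
Squaring alone can shrink the gap from $\gamma$ to order $\gamma^2$.
The new ingredient here is that a suitably weighted \emph{sum} of the metric and its square attains the optimal rate, because the square contributes signal precisely when the metric is noisy.

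Our proofs also use an exchangeability argument for leverage scores as in Mourtada and Rosasco \cite{MR}, the median selection rule of Nemirovski and Yudin (see \cite{HS}), and random intersection graphs \cite{KSS}.
Lee and Valiant \cite{LV} prove a query bound of the same form as ours in a different model, where each query flips one biased coin.

\section{Notations}

The protected attribute takes values in $\{0,\dots,k-1\}$, with $k\ge2$.
The collection $S$ consists of $N$ elements of a domain $\mathcal X$ whose attributes are hidden.
Let $\alpha_i(S)$ be the fraction of $S$ in group $i$.
For $k=2$, the \emph{disparity} is $d(S)=\alpha_0(S)-\alpha_1(S)$.

We write $\norm\cdot$ for the Euclidean norm, $U=\{u\in\R^k:\sum_iu_i=0\}$, and $\Pi$ for the orthogonal projection onto $U$.
For signed measures $P,P'$, let $P(f)=\int f\,dP$ and $H(P,P')=\iint H\,dP\,dP'$.
A sample is identified with its empirical distribution, so $H(A,B)$ is the average of $H$ over $A\times B$.
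The letters $c,C$ denote positive absolute constants.

\paragraph{Control Set.}
The control set $T$ has size $m$ and is divided into known groups $T_0,\dots,T_{k-1}$.
Let $n=\min\{N,|T_0|,\dots,|T_{k-1}|\}$.

\begin{problem}\label{pr:audit}
Given $S$, $T$ and $\eps,\beta\in(0,1)$, find a probability vector $\hat\alpha$ such that $\norm{\hat\alpha-\alpha(S)}_1\le\eps$ with probability at least $1-\beta$.
\end{problem}

For $k=2$, this error equals $|\hat d-d(S)|$, where $\hat d=\hat\alpha_0-\hat\alpha_1$.
For larger $k$, it bounds the error in the disparity $\max_i\alpha_i-\min_i\alpha_i$ and in the share of every union of groups.

\section{Model and Algorithm}\label{sec:model}

\subsection{Domain-relevance of the control set}

We keep the sampling model of \cite[Theorem 3.3]{KC}.

\begin{assumption}
Each $T_i$ is an i.i.d.\ sample from a distribution $p_i$.
The elements of $S$ are i.i.d.: each receives attribute $i$ with probability $\pi_i$ and is then drawn from $p_i$.
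All these samples are independent, and $\pi,p_0,\dots,p_{k-1}$ are unknown.
\end{assumption}

For $u\in\R^k$, let $p_u=\sum_iu_ip_i$.
The elements of $S$ thus have distribution $p_\pi$.

\subsection{Similarity metrics}

\begin{definition}\label{def:sim}
Let $\gamma>0$ and $0<\mu\le1$.
A symmetric measurable function $s:\mathcal X^2\to[-1,1]$ is a \emph{$(\gamma,\mu)$-similarity metric} if
\[
s(p_u,p_u)\ge\gamma\norm u^2\quad\text{for all }u\in U,
\qquad
\iint s^2\,dp_i\,dp_j\le\mu\quad\text{for all }i,j.
\]
\end{definition}

Symmetry is no restriction, since symmetrizing $s$ preserves both inequalities.
Taking $u=(1,-1,0,\dots,0)$ shows that $\gamma\le2\sqrt\mu$.

Call an instance \emph{standard} if it has the form considered in \cite{KC}: $k=2$, $s$ takes values in $[0,1]$, and
\[
s(p_0,p_0)=s(p_1,p_1)=\ms\le\mu,\qquad s(p_0,p_1)=\md\le\ms-\gamma.
\]
Then $s(p_u,p_u)=(\ms-\md)\norm u^2$ on $U$, and $s^2\le s$, so Definition~\ref{def:sim} holds.

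\subsection{Algorithm}

We draw landmarks $v_1,\dots,v_\ell$ from $\nu=\frac12p_\pi+\frac1{2k}\sum_ip_i$ and replace $s$ by
\begin{equation}\label{eq:H}
H(x,y)=s(x,y)+\frac1{t\ell}\sum_{a=1}^\ell s(x,v_a)\,s(y,v_a),\qquad t=\sqrt{\mu/k}.
\end{equation}
We then look for the mixture of control groups whose average $H$-similarities match those of the collection.
Algorithm~\ref{alg:main} gives the details.
It does not need to know $\gamma$.

Here is the intuition for $k=2$ and $\mu=1$.
Let $V$ be the second moment under $\nu$ of the score $s(x,p_0)-s(x,p_1)$.
The first term of \eqref{eq:H} gives a signal of order $\gamma$ against noise of order $\sqrt{V/n}$, which is poor when $V$ is large.
The second gives a signal of order $V$ against the same noise, which is poor when $V$ is small.
For their sum, the ratio of noise to signal is about $\sqrt{V/n}/(\gamma+V)\le1/\sqrt{\gamma n}$, whatever $V$ is.

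\begin{algorithm}[ht]
\caption{\textit{TwoStepScore}}\label{alg:main}
\textbf{Input:} $S$, $T$, metric $s$, bound $\mu$, and positive integers $r,b,\ell$ with $r(2b+\ell)\le n$
\begin{algorithmic}[1]
\For{each of $r$ rounds}
\State Take the next unused blocks $A_i,B_i,D_i$ of sizes $b,b,\ell$ from each $T_i$.
\State Take the next unused blocks $B_*,D_*$ of sizes $b,\ell$ from $S$.
\State For each $a\le\ell$ independently, choose $D_*$ with probability $\frac12$ and each $D_i$ with probability $\frac1{2k}$. Let $v_a$ be the $a$-th element of the chosen block.
\State With $H$ as in \eqref{eq:H}, set $G_{ij}\gets H(A_i,B_j)$ and $g_i\gets H(A_i,B_*)$.
\State Solve $\Pi(G\tilde\pi-g)=0$, $\sum_i\tilde\pi_i=1$. If there is no unique solution, let $\tilde\pi$ be uniform.
\State Record the Euclidean projection $\hat\pi$ of $\tilde\pi$ onto the probability simplex.
\EndFor
\State \Return the recorded vector $\hat\alpha$ that minimizes the radius of the smallest closed $\ell_1$ ball centered at it containing more than $r/2$ of the recorded vectors.
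\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}\label{sec:theory}

We first study one round.
Its landmarks are i.i.d.\ from $\nu$ and independent of the blocks $A_i,B_i,B_*$.
Define
\[
w(x)=\Pi\big(s(x,p_i)\big)_i\in U,\qquad
\phi(x)=(t\ell)^{-1/2}\big(s(x,v_a)\big)_a\in\R^\ell,
\]
and let $F:U\to\R^\ell$ be the linear map $Fu=p_u(\phi)$.
Then $\norm{w(x)}^2\le k$ and, for $u\in U$,
\begin{equation}\label{eq:linear}
H(x,p_u)=\langle u,\,w(x)+F^\top\phi(x)\rangle.
\end{equation}
Let $\Gamma$ be the symmetric operator on $U$ with $\norm u_\Gamma^2:=\langle u,\Gamma u\rangle=H(p_u,p_u)=s(p_u,p_u)+\norm{Fu}^2$.
Since $(Fu)_a=(t\ell)^{-1/2}\langle u,w(v_a)\rangle$, we have, as operators on $U$,
\begin{equation}\label{eq:Gamma}
\Gamma\succeq\gamma I+F^\top F=\frac{\Lambda}{t\ell},
\qquad\text{where }\Lambda=t\ell\gamma I+\sum_aw(v_a)w(v_a)^\top.
\end{equation}
We set aside the elements whose scores are poorly represented by the landmarks, and normalize the remaining scores:
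\[
\cB=\{x:w(x)^\top\Lambda^{-1}w(x)>1\},\qquad
f=\Gamma^{-1/2}\big(w\one_{\cB^c}+F^\top\phi\big).
\]
The first lemma bounds the second moment of $f$ independently of $\gamma$.
Let $\norm H_\nu$ denote the norm of $H$ in $L^2(\nu\otimes\nu)$.

\begin{lemma}\label{lem:land}
Taking expectations over the landmarks,
\[
\E\,\nu(\norm f^2)\le6\sqrt{k\mu},\qquad
\E\norm H_\nu\le2\sqrt{k\mu},\qquad
\E\,\nu(\cB)\le2k/\ell.
\]
If $\ell\ge k^{3/2}/(\gamma\sqrt\mu)$, then $\cB$ is empty.
\end{lemma}

The second lemma controls the linear system in the norm given by $\Gamma$.
Let $\cE$ be the event that no element of the blocks $A_i,B_i,B_*$ lies in $\cB$.

\begin{lemma}\label{lem:round}
Suppose that $\eta:=k^{3/2}\sqrt\mu/(\gamma b)\le1$.
There are nonnegative random variables $Y,Z$ with $\E Y,\E Z\le11\sqrt\eta$ such that, on $\cE$, every $u\in U$ satisfies
\begin{align}
\big|u^\top Gu-\norm u_\Gamma^2\big|&\le Z'\norm u_\Gamma^2,
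\qquad\text{where } Z'=Z+4k^{3/2}\nu(\cB)/\gamma,\label{eq:quad}\\
|u^\top(g-G\pi)|&\le\sqrt{\gamma/k}\;Y\norm u_\Gamma.\label{eq:res}
\end{align}
Whenever these two inequalities hold with $Z'\le1/2$, we have $\norm{\hat\pi-\pi}_1\le2Y$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:land} and~\ref{app:round}.
They lead to the main theorem.

\begin{theorem}[Optimal diversity audit]\label{thm:main}
Let $k=2$, let $s$ be any $(\gamma,\mu)$-similarity metric, and let $\eps,\beta\in(0,1)$.
Suppose that
\[
n\ge C\Big(\frac{\sqrt\mu}{\eps^2}+1\Big)\frac{\log(2/\beta)}\gamma.
\]
Then Algorithm~\ref{alg:main}, with $r=\lceil8\log(2/\beta)\rceil$, $b=\lfloor n/(1002r)\rfloor$ and $\ell=1000b$, satisfies $|\hat d-d(S)|\le\eps$ with probability at least $1-\beta$.
\end{theorem}

On a standard instance, a good value of $\mu$ can be learned within the same sample budget.
Since $\ms\ge\gamma$, the multiplicative Chernoff bound shows that the average of $s$ over $O(\log(2/\beta)/\gamma)$ disjoint pairs reserved from $T_0$ is within a factor of two of $\ms$ with probability $1-\beta$.

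The same algorithm handles any number of groups.

\begin{theorem}[Non-binary attributes]\label{thm:k}
Let $k\ge2$ and let $s$ be any $(\gamma,\mu)$-similarity metric.
Run Algorithm~\ref{alg:main} with $\ell=b=\lfloor n/(3r)\rfloor$.
\begin{enumerate}
\item[(a)] If $\mu\ge\eps^2$, $r=\lceil8\log(2/\beta)\rceil$ and $n\ge Ck^{3/2}\sqrt\mu\log(2/\beta)/(\gamma\eps^2)$, then it solves Problem~\ref{pr:audit}.
\item[(b)] If $r=1$ and $n\ge6k^{3/2}/(\gamma\sqrt\mu)$, then $\E\norm{\hat\alpha-\alpha(S)}_1\le C\sqrt{k^{3/2}\sqrt\mu/(\gamma n)}$.
\end{enumerate}
\end{theorem}

The condition $\mu\ge\eps^2$ can always be met by increasing $\mu$.
For $\mu=1$, the bound in (b) is attainable for every $n$, since any probability vector has error at most $2$.

\paragraph{Cost of \textit{TwoStepScore}.}
\textit{DivScore} evaluates the metric on all of $S\times T$.
Each entry of our $G$ and $g$ is an average over triples, and it is enough to estimate it from a random subset of them.

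\begin{corollary}\label{cor:cost}
For $\mu=1$, the guarantee of Theorem~\ref{thm:main} can be achieved with $O(\log(2/\beta)/(\gamma\eps)^2)$ non-adaptive evaluations of $s$.
\end{corollary}

Both theorems and the corollary are proved in Appendix~\ref{app:upper}.

\section{Lower Bounds}\label{sec:lower}

\subsection{Binary protected attributes}

The next theorem uses only standard instances, so it applies to the original model of \cite{KC}.
Algorithms may be randomized and may know the function $s$.

\begin{theorem}\label{thm:lower}
Let $\gamma\le\mu/100$, $\eps\le1/8$, $\beta\le1/64$ and $L=\log(1/\beta)$.
Fix the sample sizes, and suppose that an algorithm has $|\hat d-d(S)|\le\eps$ with probability at least $1-\beta$ on every standard instance.
Then
\[
\text{(i)}\ \ N\ge\frac{\sqrt\mu\,L}{32\gamma\eps^2},\qquad
\text{(ii)}\ \ m\ge\frac{\sqrt\mu\,L}{136\gamma\eps^2},\qquad
\text{(iii)}\ \ m+N\ge\frac L{4\gamma}.
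\]
(iv) If the algorithm sees only the control labels and at most $Q$ adaptively chosen values of $s$ on pairs from $S\cup T$, then $Q\ge c\mu L/(\gamma\eps)^2$.
\end{theorem}

In this range of parameters, \eqref{eq:ours} is therefore the order of the smallest sufficient common size of $S$, $T_0$ and $T_1$.
By (ii), no amount of unlabeled data removes the leading term from the number of labels.
Part (iv) with $\mu=1$ matches Corollary~\ref{cor:cost}.
The proof is in Appendix~\ref{app:lower}.

\subsection{Non-binary protected attributes}

\begin{theorem}\label{thm:klower}
Let $k\ge3$ and $\gamma\le c\mu$.
For all sample sizes and every algorithm, there is an instance with a $\{0,1\}$-valued $(\gamma,\mu)$-similarity metric on which
\[
\E\norm{\hat\alpha-\alpha(S)}_1\ge c\min\Big\{1,\sqrt{k^{3/2}\sqrt\mu/(\gamma n)}\Big\}.
\]
\end{theorem}

This matches Theorem~\ref{thm:k}(b).
For $k=2$ and balanced control sets, the same bound follows from Theorem~\ref{thm:lower} and Markov's inequality.
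In the hard instance, an element is a list of about $\sqrt k$ candidate groups, and two elements are similar if their lists intersect.
The proof is in Appendix~\ref{app:klower}.

\subsection{Discussion}

\paragraph{Drawbacks of direct averages.}
Let $l=s(T_0,T_1)$, and let $u_i$ be the average of $s$ over pairs of distinct positions in $T_i$.
\textit{DivScore} and unconstrained mean matching (with diagonal terms removed) return, respectively,
\[
\hat d_{\rm div}=\frac{s(S,T_0)-l}{u_0-l}-\frac{s(S,T_1)-l}{u_1-l},
\qquad
\hat d_{\rm mm}=1+2\,\frac{s(S,T_0)-s(S,T_1)-u_0+l}{u_0+u_1-2l}.
\]
Neither attains the optimal rate.

\begin{proposition}\label{prop:div}
For every $\gamma\le1/2$, there is a standard instance with $\mu=1$ on which the following holds.
If $N\ge|T_0|=|T_1|=n\ge16/\gamma^2$, then with probability at least $5/32$ both $\hat d_{\rm div}$ and $\hat d_{\rm mm}$ have error at least $1/(16\gamma\sqrt n)$.
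\end{proposition}

The proof is in Appendix~\ref{app:div}.

\paragraph{Dependence on $|S|$.}
Unlike \eqref{eq:KC}, our guarantee requires a large enough collection, and Theorem~\ref{thm:lower}(i) shows that this cannot be avoided.
The difference arises in \cite[Lemma 3.2]{KC}, whose proof takes $s(x,p_i)$ to equal $\ms$ or $\md$ for each individual $x$.
That does not follow from a condition on averages, and it fails on the instance of Proposition~\ref{prop:div}.
We use only the condition on averages.
In the intended regime $|T|\le|S|$, our requirement on $S$ follows from the one on $T$.

\section{Applications, Limitations \& Future Work}

\paragraph{Auditing many collections.}
No element of $S$ is ever labeled.
By a union bound, one control set serves $M$ collections from the same domain if $\beta$ is replaced by $\beta/M$.

\paragraph{Practical scope.}
The constants in our proofs are large, and we report no experiments.
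The cosine metric in the experiments of \cite{KC} is PSD, so the rate $1/\sqrt{\gamma n}$ was already available for it \cite{DBC}.
Our improvement in the power of $\gamma$ over mean matching concerns metrics that are not kernels.

\paragraph{Remaining gaps.}
When $k$ grows, our lower bound concerns expected error.
We have not determined the joint dependence on $k$ and $\beta$, the rate for $\mu<\eps^2$, or the optimal number of evaluations.
For $k=2$, the bounds on the number of evaluations match only when $\mu$ is of constant order.

\section{Conclusion}

An average similarity gap is enough to audit a binary attribute at the rate previously known for PSD kernels.
Adding a two-step term to the metric attains this rate, and it also attains the minimax expected error for any number of groups.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:land}}\label{app:land}

Let $h(x)=w(x)^\top\Lambda^{-1}w(x)$.
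Draw $v_0\sim\nu$ independently of the landmarks, and put $\Lambda'=\Lambda+w(v_0)w(v_0)^\top$.
The Sherman--Morrison formula gives
\[
\frac{h(v_0)}{1+h(v_0)}=w(v_0)^\top(\Lambda')^{-1}w(v_0).
\]
The variables $w(v_a)^\top(\Lambda')^{-1}w(v_a)$, $0\le a\le\ell$, are exchangeable.
Their sum is $\operatorname{tr}(I-t\ell\gamma(\Lambda')^{-1})\le k$, so each has mean at most $k/\ell$.
Since $\min(h,1)\le2h/(1+h)$,
\begin{equation}\label{eq:lev}
\E\,\nu(\min(h,1))\le2k/\ell.
\end{equation}
In particular, $\E\,\nu(\cB)\le2k/\ell$.
Also $h\le k/(t\ell\gamma)$ everywhere, which proves the last claim of the lemma.

By \eqref{eq:Gamma}, $\norm{\Gamma^{-1/2}w}^2\le t\ell h$, and $\Gamma^{-1/2}F^\top$ has operator norm at most $1$.
Hence
\[
\norm f^2\le2t\ell\min(h,1)+2\norm\phi^2.
\]
As $\nu$ is a mixture of the $p_i$, we have $\E\,\nu(\norm\phi^2)=t^{-1}\iint s^2\,d\nu\,d\nu\le\mu/t=\sqrt{k\mu}$.
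Together with \eqref{eq:lev}, this gives $\E\,\nu(\norm f^2)\le4kt+2\mu/t=6\sqrt{k\mu}$.

Finally, $|H(x,y)|\le|s(x,y)|+\norm{\phi(x)}\norm{\phi(y)}$.
So $\norm H_\nu\le\sqrt\mu+\nu(\norm\phi^2)$, whose mean is at most $2\sqrt{k\mu}$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Define the signed measures
\[
\xi_i=A_i-p_i,\qquad\zeta_i=B_i-p_i,\qquad
\zeta=B_*-\sum_j\pi_jB_j=(B_*-p_\pi)-\sum_j\pi_j\zeta_j,
\]
and the random variables
\begin{align*}
Z&=\frac1{\sqrt\gamma}\Big(\sum_i\norm{(\xi_i+\zeta_i)(f)}^2\Big)^{1/2}
+\frac1\gamma\Big(\sum_{i,j}H(\xi_i,\zeta_j)^2\Big)^{1/2},\\
Y&=\sqrt{\frac k\gamma}\,\norm{\zeta(f)}
+\frac{\sqrt k}\gamma\Big(\sum_iH(\xi_i,\zeta)^2\Big)^{1/2}.
\end{align*}

\emph{Moments.}
Let $\E'$ denote expectation given the landmarks, which fix $f$ and $H$.
Suppose that $\xi,\xi'$ are independent centered empirical measures of $b$ samples from $P,P'$.
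Then $\E'\norm{\xi(f)}^2\le P(\norm f^2)/b$.
Applying this variance bound in each argument gives $\E'H(\xi,\xi')^2\le b^{-2}\iint H^2\,dP\,dP'$.
The blocks are independent, and $\sum_ip_i\le2k\nu$ and $p_\pi+\sum_j\pi_j^2p_j\le4\nu$.
Therefore
\begin{align*}
\E'\sum_i\norm{(\xi_i+\zeta_i)(f)}^2&\le\frac{4k}b\,\nu(\norm f^2),&
\E'\sum_{i,j}H(\xi_i,\zeta_j)^2&\le\frac{4k^2}{b^2}\norm H_\nu^2,\\
\E'\norm{\zeta(f)}^2&\le\frac4b\,\nu(\norm f^2),&
\E'\sum_iH(\xi_i,\zeta)^2&\le\frac{8k}{b^2}\norm H_\nu^2.
\end{align*}
Take square roots and then average over the landmarks.
Jensen's inequality and Lemma~\ref{lem:land} give $\E Z\le\sqrt{24\eta}+4\eta$ and $\E Y\le\sqrt{24\eta}+\sqrt{32}\,\eta$.
Both are at most $11\sqrt\eta$.

\emph{The two inequalities.}
For $u\in U$, bilinearity and \eqref{eq:linear} give
\[
u^\top Gu-\norm u_\Gamma^2
=\sum_iu_i\big\langle u,(\xi_i+\zeta_i)(\Gamma^{1/2}f+w\one_\cB)\big\rangle
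+\sum_{i,j}u_iu_jH(\xi_i,\zeta_j).
\]
By Cauchy--Schwarz and $\norm u\le\norm u_\Gamma/\sqrt\gamma$, the terms that do not involve $w\one_\cB$ contribute at most $Z\norm u_\Gamma^2$ in absolute value.
On $\cE$, we have $(\xi_i+\zeta_i)(w\one_\cB)=-2p_i(w\one_\cB)$.
So the remaining terms contribute at most
\[
2\sqrt k\,\norm u^2\sum_ip_i(\cB)\le4k^{3/2}\nu(\cB)\norm u_\Gamma^2/\gamma.
\]
This proves \eqref{eq:quad}.
On $\cE$, the measure $\zeta$ is supported outside $\cB$, and so
\[
u^\top(g-G\pi)=\sum_iu_iH(A_i,\zeta)=\langle\Gamma^{1/2}u,\zeta(f)\rangle+\sum_iu_iH(\xi_i,\zeta).
\]
Cauchy--Schwarz gives \eqref{eq:res}.

\emph{The error.}
If $Z'\le1/2$, then $u^\top Gu\ge\norm u_\Gamma^2/2$ on $U$.
Thus $\Pi G$ is invertible on $U$, and $\tilde\pi$ exists and is unique.
The vector $u=\tilde\pi-\pi\in U$ satisfies $u^\top Gu=u^\top(g-G\pi)$, so $\norm u_\Gamma\le2\sqrt{\gamma/k}\,Y$.
Projection onto the simplex does not increase the Euclidean distance to $\pi$.
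Hence $\norm{\hat\pi-\pi}_1\le\sqrt k\norm u\le2Y$. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:k} and Corollary~\ref{cor:cost}}\label{app:upper}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:k}(a)]
In both cases, a large enough $C$ ensures $\sqrt\eta\le\eps/2000$.
Call a round \emph{good} if $\norm{\hat\pi-\pi}_1\le\eps/4$.
By Lemma~\ref{lem:round} and Markov's inequality, a round fails to be good with probability at most
\begin{equation}\label{eq:fail}
\P(\cE^c)+2\E Z'+\frac{8\E Y}\eps
\le\P(\cE^c)+\frac{8k^{3/2}\,\E\nu(\cB)}\gamma+\frac{110\sqrt\eta}\eps.
\end{equation}
The last term is at most $0.055$.

In Theorem~\ref{thm:k}(a), $\ell=b\ge k^{3/2}\sqrt\mu/(\gamma\eps^2)\ge k^{3/2}/(\gamma\sqrt\mu)$.
So $\cB$ is empty and the other two terms vanish.

In Theorem~\ref{thm:main}, we have $b\ge1/\gamma$ and $\E\nu(\cB)\le4/\ell$.
Since $2p_0+2p_1+p_\pi\le8\nu$, a union bound gives $\P(\cE^c)\le32b/\ell=0.032$.
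The middle term is at most $96/(\gamma\ell)\le0.096$.

In either case, \eqref{eq:fail} is below $1/5$, and we only need it to be at most $1/4$.
The rounds are independent.
By Hoeffding's inequality, more than half of them are good with probability at least $1-e^{-r/8}\ge1-\beta/2$.
On this event, the ball of radius $\eps/2$ around any good estimate contains a majority of the estimates.
The ball of that radius around $\hat\alpha$ then also contains a majority, and hence a good estimate.
So $\norm{\hat\alpha-\pi}_1\le3\eps/4$.

It remains to pass from $\pi$ to $\alpha(S)$.
We have
\begin{equation}\label{eq:emp}
\E\norm{\alpha(S)-\pi}_1\le\sum_i\sqrt{\pi_i/N}\le\sqrt{k/N}.
\end{equation}
By the bounded differences inequality, $\norm{\alpha(S)-\pi}_1\le\sqrt{k/N}+\sqrt{2\log(2/\beta)/N}$ with probability at least $1-\beta/2$.
As $N\ge n$ and $\sqrt\mu/\gamma\ge1/2$, this is at most $\eps/4$ for large $C$.
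\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}(b)]
Here $\ell=b\ge n/6\ge k^{3/2}/(\gamma\sqrt\mu)$, so $\cB$ is empty and $\eta\le1$.
Lemma~\ref{lem:round} gives
\[
\E\norm{\hat\pi-\pi}_1\le2\E Y+2\P(Z>1/2)\le66\sqrt\eta.
\]
Now add \eqref{eq:emp} and use $k/N\le2\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Each of the six entries of $G$ and $g$ is an average of $s(x,y)+\sqrt2\,s(x,v)s(y,v)$ over triples $(x,y,v)$.
Replace it by the average over $J$ independent uniformly chosen triples.
The largest resulting error $\tau$ satisfies $\E\tau\le\sqrt6(1+\sqrt2)/\sqrt J\le6/\sqrt J$.
The left sides of \eqref{eq:quad} and \eqref{eq:res} change by at most $\tau\norm u_1^2$ and $2\tau\norm u_1$.
So both inequalities remain valid after adding $2\tau/\gamma$ to $Z'$ and $4\tau/\gamma$ to $Y$.
This increases \eqref{eq:fail} by at most $72/(\gamma\eps\sqrt J)$, which is at most $1/20$ for a suitable $J=O((\gamma\eps)^{-2})$.
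The rest of the proof is unchanged, and $18rJ$ evaluations are used.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two standard lower bounds on the sum of the two error probabilities of a test between $P$ and $P'$ \cite[Chapter 2]{Tsy}.
First, the sum is at least $\frac12e^{-\KL(P\|P')}$.
Second, suppose that $P,P'$ are products whose $j$-th factors have squared Hellinger distance $h_j=\frac12\int(\sqrt{dP_j}-\sqrt{dP'_j})^2\le\frac12$.
Then the sum is at least
\begin{equation}\label{eq:test}
\tfrac12\prod_j(1-h_j)^2\ge\tfrac12\exp\Big(-4\sum_jh_j\Big).
\end{equation}
We also use Hoeffding's inequality: $d(S)$ deviates from its mean $\pi_0-\pi_1$ by at least $y$ in a given direction with probability at most $e^{-Ny^2/2}$.
Put $\sigma=\sqrt\mu$, and note that $\sigma/\gamma\ge100$.

For (i) and (ii), let $\mathcal X=\{-1,0,1\}$ and $s(x,y)=\one\{x=y\ne0\}$.
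Let $P_\theta$ give mass $\sigma(1\pm\theta)/2$ to $\pm1$ and mass $1-\sigma$ to $0$.
The pair $(p_0,p_1)=(P_\theta,P_{-\theta})$ has $\ms=\mu(1+\theta^2)/2$ and $\md=\mu(1-\theta^2)/2$.
It is therefore standard for $a\le\theta\le1$, where $a=\sqrt{\gamma/\mu}\le1/10$.
Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, the squared Hellinger distance between $P_\theta$ and $P_{\theta'}$ is at most
\begin{equation}\label{eq:hell}
\frac{\sigma(\theta-\theta')^2}{4-(\theta+\theta')^2}.
\end{equation}

\emph{Part (i).}
Take $(p_0,p_1)=(P_a,P_{-a})$ and $\pi_0-\pi_1=\pm\Delta$, where
\[
\Delta=\max\big\{2\eps,\min\{1,\sqrt{8L/N}\}\big\}.
\]
Then $\pm d(S)>\eps$ with probability at least $1-\beta$.
This is certain if $\Delta=1$, and otherwise follows from Hoeffding's inequality with $y=\Delta/2$.
So the sign of $\hat d$ is a test with total error at most $4\beta$.
The control set has the same law in both cases, and the elements of $S$ have law $P_{\pm a\Delta}$.
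By \eqref{eq:test} and \eqref{eq:hell}, $8\beta\ge\exp(-4N\Delta^2\gamma/\sigma)$.
Since $\beta\le1/64$, this gives $N\Delta^2\ge\sigma L/(8\gamma)>8L$.
Hence $\Delta=2\eps$, and (i) follows.
In particular, $N\eps^2\ge3L$.

\emph{Part (ii).}
Let $a'=a/(1-4\eps)$, so that $a'\le1/5$ and $a'-a\le8a\eps$.
Compare $(P_a,P_{-a})$ with $\pi_0-\pi_1=1$ against $(P_{a'},P_{-a'})$ with $\pi_0-\pi_1=1-4\eps$.
The elements of $S$ have law $P_a$ in both cases.
In the first case, $d(S)=1$.
In the second, $d(S)<1-2\eps$ except with probability at most $e^{-2N\eps^2}\le\beta$.
Thus checking whether $\hat d\ge1-\eps$ has total error at most $3\beta$.
By \eqref{eq:hell}, each control element has $h_j\le17\gamma\eps^2/\sigma$.
Hence $6\beta\ge\exp(-68m\gamma\eps^2/\sigma)$, which gives (ii).

\emph{Part (iii).}
Let $\mathcal X$ consist of the points and the subsets of $\{1,\dots,2M\}$.
A point and a set containing it have similarity $1$, and all other similarities are $0$.
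Choose a uniformly random partition into sets $W_0,W_1$ of size $M$.
Let $p_i$ return the set $W_i$ with probability $\gamma$, and otherwise a uniform point of $W_i$.
Every partition gives $\ms=2\gamma(1-\gamma)\in[\gamma,\mu]$ and $\md=0$.

Compare $\pi=(1,0)$ with $\pi=(0,1)$.
For large $M$, in either case, the data consist of distinct points with probability at least $\frac12(1-\gamma)^{m+N}$.
By symmetry, conditionally on this event the data are a uniform tuple of distinct points in both cases.
No output is within $\eps$ of both $1$ and $-1$, so $2\beta\ge\frac12e^{-2\gamma(m+N)}$.
This gives (iii).

\emph{Part (iv).}
An element is now a triple $(x,j,V)$ with independent components.
The tag $j$ is uniform in $\{1,\dots,M\}$ and the vector $V$ is uniform in $[0,1)^M$.
The coordinate $x\in[-1,1]$ has density $(1+x)/2$ under $p_0$ and $(1-x)/2$ under $p_1$.
Set
\[
s\big((x,j,V),(x',j',V')\big)=\one\Big\{(V_{j'}+V'_j)\bmod1<\tfrac\mu2+\tfrac92\gamma xx'\Big\}.
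\]
The threshold lies in $[\mu/4,3\mu/4]$.
As $x$ has mean $\pm1/3$, we get $\ms=(\mu+\gamma)/2$ and $\md=(\mu-\gamma)/2$.

Compare $\pi_0-\pi_1=\pm2\eps$.
Since $N\eps^2\ge3L$, the sign of $\hat d$ errs with probability at most $2\beta$ in each case.
Choose $M$ so large that all tags are distinct with probability at least $1-\beta$, and condition on this event.
Each error probability is now at most $3\beta$.
Different unordered pairs use disjoint coordinates of the vectors $V$.
So, given all the $x$'s, their similarities are independent Bernoulli variables whose means are the thresholds.

Generate each $x$ by applying its quantile function to an independent uniform seed, and reveal all the seeds to the algorithm.
The seeds have the same law in both cases.
For a control element, the seed determines the same $x$ in both.
For an element of $S$, the two densities are $(1\pm2\eps x)/2\ge1/4$, and their distribution functions differ by at most $\eps$.
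The two values of $x$ therefore differ by at most $4\eps$.

Consequently, given the seeds and the earlier answers, the two means of any new answer differ by at most $36\gamma\eps$.
The divergence between Bernoulli laws with means $y,y'$ is at most $(y-y')^2/(y'(1-y'))$, which is here at most $16(36\gamma\eps)^2/\mu$.
Repeated queries contribute nothing.
The chain rule now gives $6\beta\ge\frac12\exp(-16Q(36\gamma\eps)^2/\mu)$.
Since $\log(1/(12\beta))\ge L/3$, (iv) follows. \qed

\subsection{Proof of Theorem~\ref{thm:klower}}\label{app:klower}

Put $\sigma=\sqrt\mu$, $\kappa=k^{3/2}\sigma/(\gamma n)$ and $c_0=1/960$.
Assume that $\gamma\le c_0^2\mu/8$.

\emph{The metric.}
Let $\mathcal X=\{0,1\}^k$ and $s(x,y)=\one\{\langle x,y\rangle>0\}$.
Let $R$ have independent Bernoulli coordinates with mean $\rho=1/(2\sqrt k)$, and let $R_i$ be $R$ conditioned on $x_i=1$.
With $a=10\sqrt{\gamma/\mu}\le1/2$, define
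\[
P_i=(1-\sigma)\delta_{\mathbf0}+\sigma\big((1-a)R+aR_i\big),\qquad P_\theta=\sum_i\theta_iP_i.
\]
The zero vector is similar to nothing, so $\iint s^2\,dP_i\,dP_j\le\mu$.
We have $s(R_i,R_i)=1$ and, for $i\ne j$,
\[
1-s(R_i,R_j)=(1-\rho)^2(1-\rho^2)^{k-2}\ge3/16.
\]
This value is the same for all $i\neq j$.
For $u\in U$ we have $P_u=\sigma a\sum_iu_iR_i$, and hence
\begin{equation}\label{eq:gap}
s(P_u,P_u)\ge\tfrac3{16}\mu a^2\norm u^2\ge18\gamma\norm u^2.
\end{equation}

For a probability vector $\theta$, the distribution $(1-a)R+a\sum_i\theta_iR_i$ has density $1-a+a\langle\theta,x\rangle/\rho\ge1/2$ with respect to $R$.
By convexity of $\KL$ and the bound $\KL\le\chi^2$, any two probability vectors satisfy
\begin{equation}\label{eq:kl}
\KL(P_\theta\|P_{\theta'})
\le\frac{2\sigma a^2}{\rho^2}\E_R\langle\theta-\theta',x\rangle^2
\le\frac{400\gamma\sqrt k}\sigma\norm{\theta-\theta'}^2.
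\end{equation}
The last step uses $\E_R\langle u,x\rangle^2=\rho(1-\rho)\norm u^2$ for $u\in U$.

\emph{Two families of instances.}
Let $J=\lfloor(k-1)/2\rfloor\ge k/4$ and $\Delta=\min\{1,\sqrt\kappa\}/160$.
For $\omega\in\{\pm1\}^J$, define the probability vector $\theta^\omega$ by
\[
\theta^\omega_{2j-1}=\frac{1+\Delta\omega_j}{2J},\qquad
\theta^\omega_{2j}=\frac{1-\Delta\omega_j}{2J}\qquad(1\le j\le J).
\]
All its other coordinates, including coordinate $0$, are zero.

If $n=N$, take $p_i=P_i$ and $\pi=\theta^\omega$.
Then only the law of $S$ depends on $\omega$.

Otherwise, relabel the groups so that $n=|T_0|$.
With $e_0=(1,0,\dots,0)$, take
\[
p_0=\tfrac12P_0+\tfrac12P_{\theta^{-\omega}},\qquad
p_i=P_i\ \ (i\ge1),\qquad
\pi=\tfrac23e_0+\tfrac13\theta^\omega.
\]
Then $p_\pi=\frac13(P_0+P_{\theta^{-\omega}}+P_{\theta^\omega})$ is the same for all $\omega$, so only the law of $T_0$ depends on $\omega$.
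To check Definition~\ref{def:sim}, take $u\in U$ and put $v=u-\frac12u_0(e_0-\theta^{-\omega})\in U$.
Then $p_u=P_v$ and $u=v+v_0(e_0-\theta^{-\omega})$, so $\norm u\le3\norm v$.
Now \eqref{eq:gap} gives the required gap.
The second moment bound is preserved under mixing.

\emph{Estimating $\pi$.}
Flipping one sign of $\omega$ moves $\theta^\omega$ by a vector of squared norm $2\Delta^2/J^2\le32\Delta^2/k^2$.
By \eqref{eq:kl} and convexity, in either family the corresponding laws of the data have divergence at most $12800\Delta^2/\kappa\le1/2$.
By Pinsker's inequality, their total variation distance is at most $1/2$.

Flipping $\omega_j$ moves coordinates $2j-1,2j$ of $\pi$ by at least $2\Delta/(3J)$ in $\ell_1$.
By the triangle inequality, the expected error of any estimator on these two coordinates, averaged over the two signs, is at least
\[
\frac12\cdot\frac{2\Delta}{3J}\cdot\Big(1-\frac12\Big)=\frac\Delta{6J}.
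\]
Sum over $j$ and average over $\omega$, as in Assouad's lemma \cite{Tsy}.
For some $\omega$, we obtain $\E\norm{\hat\alpha-\pi}_1\ge\Delta/6=c_0\min\{1,\sqrt\kappa\}$.

\emph{Estimating $\alpha(S)$.}
Let $N_0=4k/c_0^2$, and suppose first that $N\ge N_0$.
Then $k/N\le c_0^2/4$, and also $k/N\le\kappa\gamma/\sigma\le c_0^2\kappa/8$.
By \eqref{eq:emp},
\[
\E\norm{\hat\alpha-\alpha(S)}_1\ge\tfrac12c_0\min\{1,\sqrt\kappa\}.
\]
If $N<N_0$, choose a multiple $N'$ of $N$ in $[N_0,2N_0]$.
An algorithm for size $N$ gives one for size $N'$: split the collection into parts of size $N$, run the algorithm on each with the same control set, and average the outputs.
By the triangle inequality, the expected error does not increase.
At size $N'$, we have $\kappa\ge k^{3/2}\sigma/(2\gamma N_0)\ge1$.
So the worst-case expected error is at least $c_0/2$. \qed

\subsection{Proof of Proposition~\ref{prop:div}}\label{app:div}

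An element is a pair $(z,y)\in\{\pm1\}^2$.
Here $z=1$ under $p_0$, $z=-1$ under $p_1$, and $y$ is a uniform sign under both.
Let
\[
s\big((z,y),(z',y')\big)=\tfrac12+\tfrac\gamma2zz'+\tfrac18(zy'+z'y)\in[0,1].
\]
Then $\ms=(1+\gamma)/2$ and $\md=(1-\gamma)/2$.
Take $\pi=(1,0)$, so that $d(S)=1$.
Let $y_0,y_1,y_S$ be the averages of $y$ over $T_0,T_1,S$.
We have
\begin{gather*}
l=\md+\tfrac18(y_1-y_0),\qquad u_0=\ms+\tfrac14y_0,\qquad u_1=\ms-\tfrac14y_1,\\
s(S,T_0)=\ms+\tfrac18(y_0+y_S),\qquad s(S,T_1)=\md+\tfrac18(y_1-y_S).
\end{gather*}
Substituting these values gives
\[
\hat d_{\rm div}-1=\frac{y_S-y_0}{8\gamma+3y_0-y_1}+\frac{y_S-y_0}{8\gamma+y_0-3y_1},
\qquad
\hat d_{\rm mm}-1=\frac{y_S-y_0}{4\gamma+y_0-y_1}.
\]
By Chebyshev's inequality, $|y_0|,|y_1|<2\gamma$ except with probability at most $1/(2\gamma^2n)\le1/32$.
On this event, all the denominators are positive and both errors are at least $|y_S-y_0|/(8\gamma)$.

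The variable $X=y_S-y_0$ is a weighted sum of independent signs, so $\E X^2\ge1/n$ and $\E X^4\le3(\E X^2)^2$.
The Paley--Zygmund inequality gives $|X|\ge1/(2\sqrt n)$ with probability at least $3/16$.
Both events hold with probability at least $3/16-1/32=5/32$. \qed

\end{document}
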